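# LINEAR QUANTILE CURVES WITH CROSSING: UNDOING THE REARRANGEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling from a non-monotone linear quantile model $Y=X'\beta(U)$ produces data whose conditional quantile curves are the monotone rearrangements of $u\mapsto x'\beta(u)$. We ask how accurately the original, crossing curves can be recovered from such data. We assume that the non-constant regressors have a positive Lipschitz density on a cube, and that $\beta$ lies in a known $C^1$-compact class of injective curves with non-vanishing derivative. Crossing turns out to help. At levels $u$ where the curves cross inside the cube, the set traced by $\beta$ can be located with error $O_p(\log^2 n/n)$. At levels where $x'\dot\beta(u)$ has no zero on the cube, the rate over a smooth neighborhood of $\beta$ is only $n^{-1/2}$. The rate $\log^2 n/n$, with both logarithms, is minimax over small $C^k$ neighborhoods of a crossing line segment, for every $k\ge2$. We also show that, up to the relabeling $u\mapsto 1-u$, rearrangement is bi-Lipschitz on the class in every $L^p$, and that the whole function $\beta$ has a uniformly root-$n$ consistent, asymptotically Gaussian estimator.

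## 1. Introduction

Take a linear quantile model $x'\beta(u)$ and generate a response from it:
$$Y=X'\beta(U),\qquad U\sim \text{Uniform}(0,1)\ \text{ independent of } X. \tag{1.1}$$
Chernozhukov, Fernández-Val and Galichon (2006), henceforth CFG, study the conditional distribution and quantile curves of this response,
$$F_\beta(y|x)=\int_0^1 1\{x'\beta(u)\le y\}\,du,\qquad F_\beta^{-1}(u|x)=\inf\{y:F_\beta(y|x)\ge u\}.$$
The second curve is the increasing rearrangement of $u\mapsto x'\beta(u)$, and they use it to repair estimates that cross.

Crossing may also be a feature of the population. If $U$ is an unobserved type and $x'\beta(u)$ is the outcome of type $u$ under treatment $x$, then crossing means that the treatment reorders the types. The data reveal only the sorted curves. Can the sorting be undone, and what does crossing cost in accuracy?

Write $\dot\beta$ for the derivative of $\beta$ and $\mathcal X$ for the support of $X$. We distinguish two kinds of levels $v$:

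(1) (Ordered levels). The function $x\mapsto x'\dot\beta(v)$ has no zero on $\mathcal X$.

(2) (Crossing levels). The function $x\mapsto x'\dot\beta(v)$ takes both signs on $\mathcal X$.

Call $\Gamma_\beta=\beta([0,1])$ the *trace* of $\beta$. It is the set of response functions present in the population. Suppose that the non-constant regressors have a positive Lipschitz density on a cube, and that $\beta$ belongs to a known $C^1$-compact class of injective curves with $\dot\beta\ne0$. Our main result is that a minimum distance estimator $\tilde\beta$ satisfies
$$\operatorname{dist}(\beta(v),\Gamma_{\tilde\beta})=\begin{cases}O_p(n^{-1/2})&\text{at every level},\\ O_p(\log^2 n/n)&\text{at crossing levels},\end{cases} \tag{1.2}$$
uniformly on compact sets of such levels. The first rate cannot be improved at ordered levels when the class contains a smooth neighborhood of $\beta$. The second, as a uniform rate, cannot be improved when the class contains a $C^k$ neighborhood of a crossing line segment, however large $k$ is.

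Two formulas of CFG explain these results. Let $u_1,u_2,\dots$ be the roots of $x'\beta(u)=y$. At regular values $y$, the conditional density and the derivative of $F_\beta(y|x)$ in a direction $h$ are
$$\sum_j\frac1{|x'\dot\beta(u_j)|}\qquad\text{and}\qquad-\sum_j\frac{x'h(u_j)}{|x'\dot\beta(u_j)|}. \tag{1.3}$$
The density is unbounded near the critical values, which the uniform limit theory of CFG has to exclude. Observations accumulate there, and this gives the fast rate.

The derivative mixes several roots, so it cannot be inverted at a single $x$. However, if we vary $x$ and keep $y=x'\beta(v)$, one root stays at $v$ while the others move. Averaging over $x$ then gives an integral equation of the second kind for $h$. From it we obtain a Lipschitz inverse of the rearrangement and a functional central limit theorem.

The reading of quantile regression as a random coefficient model is standard (Koenker, 2005). For general compactly supported coefficient laws, identification by analytic continuation and consistent minimum distance estimation are due to Beran and Hall (1992) and Beran and Millar (1994). We borrow both ideas. With bounded regressors, the minimax rates for a coefficient density of finite smoothness are logarithmic (Hohmann and Holzmann, 2016; Gaillac and Gautier, 2022). Lim, Ye and Han (2025) obtain polynomial rates, slower than $n^{-1/2}$, in the sliced Wasserstein distance when the regressors cover all directions. We retain the scalar unobservable of quantile regression and drop its monotonicity.

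The $L^p$ distance between rearranged curves is a sliced Wasserstein distance with a restricted set of directions. Even with all directions, sliced and ordinary Wasserstein distances are not Lipschitz equivalent in general (Hopper, 2024). Park and Slepčev (2023) show that they are comparable near discrete measures, while near regular densities the sliced distance behaves like a negative Sobolev norm. Proposition 3 treats measures on curves, which lie between these cases.

The role of crossing agrees with Quinto's (1993) principle that limited-angle tomography sees the singularities whose normal directions are observed. The statistic behind (1.2) is a difference of two Hough transform counts (see Goldenshluger and Zeevi, 2004). Fast rates caused by singular densities are classical in parametric models (Ibragimov and Has'minskii, 1981). We know of no earlier nonparametric result of the form (1.2).

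## 2. Undoing the Rearrangement: Analytical and Empirical Properties

Let $\mathcal U=[0,1]$ and $\mathcal Z=[-1,1]^{d-1}$, with $d\ge2$. We always write $x=(1,z')'$, so that $\mathcal X=\{1\}\times\mathcal Z$. An *arc* is an injective $C^1$ map $\beta:\mathcal U\to\mathbb R^d$ whose derivative never vanishes. The following assumptions are in force throughout.

(a) $X=(1,Z')'$, where $Z$ takes values in $\mathcal Z$ and has a density $\pi$ that is positive and Lipschitz on $\mathcal Z$.

(b) The data are $n$ independent copies of $(Z,Y)$ generated by (1.1).

(c) $\beta$ belongs to a known set $\mathcal B$ of arcs that is compact in $C^1$.

The density $\pi$ need not be known, and the number of sign changes of $u\mapsto x'\dot\beta(u)$ is unrestricted. The function $(\beta,u,v)\mapsto|\int_0^1\dot\beta(v+s(u-v))ds|$ is continuous and positive on $\mathcal B\times\mathcal U^2$. Hence there is $m>0$ with
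$$|\beta(u)-\beta(v)|\ge m|u-v|\qquad\text{for all }\beta\in\mathcal B. \tag{2.1}$$
A typical $\mathcal B$ consists of all curves in a closed ball of $C^{1,\alpha}$, $0<\alpha\le1$, that satisfy (2.1).

### 2.1. Basic Analytical Properties

Let $P_\beta$ be the law of $(Z,Y)$. An arc and its reversal $\beta(1-\cdot)$ give the same law. We therefore take $\mathcal B$ to be closed under reversal, and put
$$\rho_p(\beta,\gamma)=\min\{\|\beta-\gamma\|_p,\ \|\beta-\gamma(1-\cdot)\|_p\},\qquad 1\le p\le\infty.$$

**Proposition 1** (Identification). *Let $\beta,\gamma\in\mathcal B$.*

1. *If $P_\beta=P_\gamma$, then $\gamma$ is $\beta$ or its reversal.*
2. *If $\beta(u)$ is a population $u$-th regression quantile under $P_\beta$ for almost every $u$, then $u\mapsto x'\beta(u)$ is nondecreasing for every $x\in\mathcal X$.*

Thus crossing curves are identified, but quantile regression does not recover them.

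### 2.2. Functional Derivatives and Their Inverse

Fix a $C^\infty$ function $w$ on $\mathbb R^{d-1}$ that is positive in the interior of $\mathcal Z$ and zero elsewhere. Fix a $C^\infty$ function $\chi$ on $\mathbb R$ that is zero on $[-m/2,m/2]$ and positive elsewhere. Put $g_{\beta,v}(z)=x\,w(z)\chi(x'\dot\beta(v))$. For $v\in\mathcal U$ and $\theta=(\theta_0,\theta_1)\in\Theta=[0,1]\times[0,1]^{d-1}$, define
$$\begin{aligned}\phi_{\beta,v}(z,y)&=g_{\beta,v}(z)\,\big[F_\beta(x'\beta(v)|x)-1\{y\le x'\beta(v)\}\big],\\ \psi_{\beta,\theta}(z,y)&=w(z)e^{\theta_1'z}\Big[e^{\theta_0y}-\int_0^1e^{\theta_0x'\beta(u)}du\Big].\end{aligned}$$
The first is a weighted quantile regression score in which the level $v$ is replaced by the rearranged probability. Write
$$R_{\beta,\gamma}(v)=P_\gamma\phi_{\beta,v},\qquad S_{\beta,\gamma}(\theta)=P_\gamma\psi_{\beta,\theta}.$$
Both vanish at $\gamma=\beta$. Their derivatives in $\gamma$ there will be
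$$\begin{aligned}A_\beta h(v)&=J_\beta(v)h(v)+\int_0^1K_\beta(v,u)h(u)\,du,\\ B_\beta h(\theta)&=E\Big[w(Z)e^{\theta_1'Z}\int_0^1e^{\theta_0X'\beta(u)}\,\theta_0X'h(u)\,du\Big].\end{aligned}$$
Here $J_\beta(v)=E[g_{\beta,v}(Z)X'/|X'\dot\beta(v)|]$. For $u\ne v$, the matrix $K_\beta(v,u)$ is the Jacobian of $b\mapsto E[g_{\beta,v}(Z)1\{X'b\ge0\}]$ at $b=\beta(v)-\beta(u)$. We set $K_\beta(v,v)=0$. Stars denote $L^2$ adjoints, and $\ell^\infty(\mathcal U)$ denotes the bounded Borel maps from $\mathcal U$ to $\mathbb R^d$.

**Proposition 2** (The Derivative and Its Left Inverse).

1. *For $\beta,\gamma\in\mathcal B$, let $h=\gamma-\beta$, $\Lambda=4\sqrt d/m$ and $E_h=\{v:\min(v,1-v)<\Lambda|h(v)|\}$. As $\|h\|_{C^1}\to0$, uniformly in $\beta,\gamma,v$,*
$$\begin{aligned}|R_{\beta,\gamma}(v)-A_\beta h(v)|&\le o(1)\big(|h(v)|+\|h\|_1\big)+C|h(v)|1\{v\in E_h\},\\ \|S_{\beta,\gamma}-B_\beta h\|_\infty&=o(\|h\|_1).\end{aligned}$$
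2. *The operator $W_\beta=A_\beta^*A_\beta+B_\beta^*B_\beta$ is invertible on $\ell^\infty(\mathcal U)$. The operator*
$$L_\beta(r,s)=W_\beta^{-1}(A_\beta^*r+B_\beta^*s)$$
*is norm continuous in $\beta$ for the supremum norms. It satisfies $L_\beta(A_\beta h,B_\beta h)=h$ and $\|L_\beta(r,s)\|_p\le C(\|r\|_p+\|s\|_\infty)$ for all $\beta\in\mathcal B$ and $1\le p\le\infty$.*

Rearrangement is an $L^p$ contraction (Lorentz, 1953). On $\mathcal B$, it contracts by at most a constant factor.

**Proposition 3** (Rearrangement Is Bi-Lipschitz). *For each $1\le p\le\infty$ there is $C$ such that, for all $\beta,\gamma\in\mathcal B$,*
$$C^{-1}\rho_p(\beta,\gamma)\le\|F_\beta^{-1}-F_\gamma^{-1}\|_{L^p(\mathcal U\times\mathcal Z)}\le C\rho_p(\beta,\gamma).$$

### 2.3. Empirical Properties

Let $P_n$ be the empirical law of the data. Let $P_{n,\gamma}$ be the law of $(Z,X'\gamma(U))$ when $Z$ is drawn from its empirical law. Let $\mathcal H$ be the class of subsets of $\mathbb R^d$ defined by at most $d+1$ weak affine inequalities in $(z,y)$. Put
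$$D_n(P,Q)=\sup_{H\in\mathcal H}|P(H)-Q(H)|+\frac1{\sqrt{\log n}}\sup_{H\in\mathcal H}\big|\sqrt{P(H)}-\sqrt{Q(H)}\big|.$$
The estimator $\tilde\beta$ is any element of $\mathcal B$ that minimizes $\gamma\mapsto D_n(P_n,P_{n,\gamma})$ to within $1/n$. Probabilities are outer probabilities where needed.

A Gaussian limit is obtained from one Newton step. Let
$$\varpi(t)=\sup\{\|\dot\beta-\dot\gamma\|_\infty:\ \beta,\gamma\in\mathcal B,\ \|\beta-\gamma\|_\infty\le t\}.$$
By compactness, $\varpi(t)\to0$ as $t\to0$. Set $\epsilon_n=n^{-1/2}\min\{n^{1/4},\varpi(n^{-1/4})^{-1/2}\}$, and let $[v]_\epsilon$ be the point of $[\epsilon,1-\epsilon]$ nearest to $v$. Define
$$\hat\beta=\tilde\beta+L_{\tilde\beta}(\hat R,\hat S),\qquad \hat R(v)=P_n\phi_{\tilde\beta,[v]_{\epsilon_n}},\qquad\hat S(\theta)=P_n\psi_{\tilde\beta,\theta}.$$

**Proposition 4** (Empirical Properties of $\tilde\beta$ and $\hat\beta$).

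1. *Uniformly in $\beta\in\mathcal B$, $\rho_\infty(\tilde\beta,\beta)=O_p(n^{-1/2})$.*
2. *Fix $\beta$. Suppose that its orientation is normalized by $x_0'(\beta(1)-\beta(0))>0$ for a known vector $x_0$, and orient $\tilde\beta$ by the same rule. Then, in $\ell^\infty(\mathcal U)$,*
$$\sqrt n(\hat\beta-\beta)\Rightarrow L_\beta(\mathbb G\phi_{\beta,\cdot},\mathbb G\psi_{\beta,\cdot}),$$
*where $\mathbb G$ is the $P_\beta$-Brownian bridge. The limit is a centered Gaussian process with continuous paths.*

Part 2 supplies, for the crossing curves themselves, the central limit theorem that CFG take as their starting hypothesis.

## 3. Theory of Estimation at the Crossing Levels

For $\mu>0$, define the set of levels that cross with margin $\mu$:
$$\mathcal V_\beta(\mu)=\Big\{v:\ \min_{x\in\mathcal X}x'\dot\beta(v)\le-\mu,\ \ \max_{x\in\mathcal X}x'\dot\beta(v)\ge\mu\Big\}.$$
Every compact set of crossing levels lies in some $\mathcal V_\beta(\mu)$. A supremum over the empty set is taken to be zero.

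**Proposition 5** (The Fast Rate). *For each $\mu>0$, uniformly in $\beta\in\mathcal B$,*
$$\sup_{v\in\mathcal V_\beta(\mu)}\operatorname{dist}(\beta(v),\Gamma_{\tilde\beta})+\sup_{v\in\mathcal V_{\tilde\beta}(\mu)}\operatorname{dist}(\tilde\beta(v),\Gamma_\beta)=O_p\Big(\frac{\log^2n}{n}\Big).$$
*In particular, if every level of every arc in $\mathcal B$ is a crossing level, the Hausdorff distance $d_H(\Gamma_{\tilde\beta},\Gamma_\beta)$ is $O_p(\log^2n/n)$, uniformly in $\beta$.*

The estimator does not need to know which levels cross.

Suppose next that the types are strictly ordered at a baseline $x_0$, so that $x_0'\dot\beta>0$ on $\mathcal U$. Let $b_\beta(y)$ be the point $b\in\Gamma_\beta$ with $x_0'b=y$. Then $x'b_\beta(y)$ is the outcome under $x$ of a unit whose outcome under $x_0$ is $y$.

**Corollary 1** (Individual Counterfactuals). *If $x_0'\dot\beta>0$ on $\mathcal U$, then $|b_{\tilde\beta}(y)-b_\beta(y)|=O_p(\log^2n/n)$, uniformly over $y=x_0'\beta(v)$ with $v$ in a compact set of crossing levels in $(0,1)$.*

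We turn to lower bounds. Call a sequence $\gamma_n$ *indistinguishable* from $\beta$ if the total variation distance between $P_{\gamma_n}^n$ and $P_\beta^n$ is at most $1/2$ for all large $n$.

**Proposition 6** (Sharpness of the Rates). *Let $k\ge2$ be an integer and let $\beta$ be a $C^k$ arc. Suppose that $\mathcal B$ contains a $C^k$ neighborhood of $\beta$. Each of the following holds with some $c>0$.*

1. *There are $\gamma_n\in\mathcal B$, indistinguishable from $\beta$, with $\rho_1(\beta,\gamma_n)\ge cn^{-1/2}$.*
2. *If $v\in(0,1)$ is an ordered level, there are $\gamma_n\in\mathcal B$, indistinguishable from $\beta$, with $\operatorname{dist}(\beta(v),\Gamma_{\gamma_n})\ge cn^{-1/2}$.*
3. *If $\beta(u)=b+u\tau$, where $x'\tau$ takes both signs on $\mathcal X$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat\Gamma}\ \sup_{\gamma\in\mathcal B}\ P_\gamma^n\Big\{d_H(\hat\Gamma,\Gamma_\gamma)\ge c\,\frac{\log^2n}n\Big\}\ge\frac34,$$
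*where the infimum is over all set estimators.*

In part 3 we may take for $\mathcal B$ the $C^1$ closure of a small $C^k$ ball around $\beta$, together with its reversals. All levels of all its arcs are crossing levels, so the minimax Hausdorff rate on this class is exactly $\log^2n/n$. One logarithm comes from searching over polynomially many locations. The other arises because the rest of the arc can raise the density around a local feature by a factor of order $\log n$, which masks the feature.

## 4. Illustrative Example: A Cubic Model

Let $Z$ be uniform on $[-1,1]$, put $s=4u-2$, and take $\beta(u)=(s^3+s,\ 2s)'$. Then
$$x'\beta(u)=s^3+(1+2z)s.$$
At $z=-1$ this is the non-monotone cubic that CFG use as an illustration. The curve is increasing for $z\ge-1/2$. For smaller $z$, its critical values form the cusp $27y^2+4(1+2z)^3=0$, along which the density of the data is unbounded.

The crossing levels are those with $|s|<1/\sqrt3$, approximately $0.36<u<0.64$. A unit with outcome $y$ at $z=0$ has marginal effect $2s$, where $s^3+s=y$. Let $\mathcal B$ contain a smooth neighborhood of $\beta$. By Corollary 1, this effect is estimated with error $O_p(\log^2n/n)$ when $|y|<4/(3\sqrt3)\approx0.77$. By Proposition 6, it cannot be estimated uniformly over $\mathcal B$ at a rate faster than $n^{-1/2}$ when $4/(3\sqrt3)<|y|<10$.

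These conclusions require (1.1) to hold exactly, since additional noise would blur the cusp. The constants are not explicit, and computing $\tilde\beta$ is a nonconvex problem. The bound in Proposition 6(3) uses nearly straight arcs, so a smaller class may permit fewer logarithms.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. They depend only on $\mathcal B,\pi,w,\chi$ and the fixed quantities in the statement being proved. We write $e_0=(1,0,\dots,0)'$, and $\omega$ for a common modulus of continuity of the derivatives of the arcs in $\mathcal B$.

Fix $\delta>0$ with $\sqrt d\,\omega(\delta)\le m/8$. Since $|x|\le\sqrt d$, we have the following fact.

(M) Suppose that $|x'\dot\beta(v)|\ge m/2$, $|u-v|\le\delta$ and $\sqrt d\,\|\dot\gamma-\dot\beta\|_\infty\le m/8$. Then $x'\dot\beta(u)$ and $x'\dot\gamma(u)$ have the sign of $x'\dot\beta(v)$ and modulus at least $m/4$.

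**Lemma 1.** *Let $G$ be Lipschitz on $\mathbb R^{d-1}$ and zero outside $\mathcal Z$. Then $\Psi_G(b)=\int G(z)1\{x'b\ge0\}dz$ is $C^1$ on $\mathbb R^d\setminus\{0\}$. For $b\neq0$ and $|\tilde b-b|\le|b|/2$,*
$$|\nabla\Psi_G(b)|\le\frac{C\|G\|_\infty}{|b|},\qquad|\nabla\Psi_G(\tilde b)-\nabla\Psi_G(b)|\le\frac{C\operatorname{Lip}(G)\,|\tilde b-b|}{|b|^2}.$$
*Moreover,*
$$\Pr\{|X'b|\le r\}\le Cr/|b|. \tag{A.1}$$

*Proof.* Near $\pm e_0$ the function $\Psi_G$ is constant. Near any other unit vector, some slope coordinate $b_j$ is bounded away from zero. Differentiating the limit of integration in $z_j$ gives
$$\nabla\Psi_G(b)=|b_j|^{-1}\int G(z)\,x\,dz_{-j},\qquad\text{with } z_j\text{ determined by }x'b=0. \tag{A.2}$$
(For $d=2$ there is no integration.) This gives both bounds locally. They extend by compactness of the sphere and homogeneity of degree zero.

For (A.1), suppose first that $|b_0|\ge2\sum_{j\ge1}|b_j|$. Then $|X'b|\ge|b|/3$, which suffices. Otherwise some slope coordinate satisfies $|b_j|\ge|b|/(3d)$, and we integrate first in $z_j$. □

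By (A.1) and injectivity of $\beta$, we have $P_\beta\{y=x'b\}=0$ for every $b$.

**Lemma 2.** *If $\Phi$ is entire on $\mathbb C^d$ and $E[w(Z)e^{\theta_1'Z}\Phi(\theta_0X)]=0$ for all $\theta\in\Theta$, then $\Phi=0$.*

*Proof.* For each $\theta_0$, uniqueness of Laplace transforms gives $\Phi(\theta_0x)=0$ for $z$ in the interior of $\mathcal Z$. These points $\theta_0x$ cover a nonempty open subset of $\mathbb R^d$. □

### A.1. Proof of Proposition 1

We prove part 1 under the weaker hypothesis $S_{\beta,\gamma}=0$. Apply Lemma 2 to $\Phi(\xi)=\int(e^{\xi'\gamma(u)}-e^{\xi'\beta(u)})du$. It follows that $\beta(U)$ and $\gamma(U)$ have the same law, and hence the same support. So $\beta^{-1}\circ\gamma$ is a homeomorphism of $\mathcal U$ that preserves Lebesgue measure. It must be $u\mapsto u$ or $u\mapsto1-u$.

For part 2, the first order condition is $E[X(F_\beta(X'\beta(u)|X)-u)]=0$. Multiply it by $\beta(u)'$ and integrate over $u$. Put $Q(u)=X'\beta(u)$. Ties $Q(u)=Q(v)$ have measure zero by (A.1), so the result is
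$$\tfrac12E\iint\big[\max\{Q(u),Q(v)\}-Q(\max\{u,v\})\big]\,du\,dv=0.$$
The integrand is nonnegative and continuous in $(u,v,x)$. It therefore vanishes identically. □

### A.2. Proof of Proposition 2

**Step 1: the coefficients.** We have $\max_{x\in\mathcal X}|x'\dot\beta(v)|\ge|\dot\beta(v)|\ge m$. Thus $w(z)\chi(x'\dot\beta(v))$ is positive on a nonempty open set, and the symmetric matrix $J_\beta(v)$ is positive definite. It is continuous in $(\beta,v)$, so its inverse is uniformly bounded.

By (M) and (A.2), $K_\beta(v,u)=0$ for $|u-v|\le\delta$. By (2.1) and Lemma 1, it is jointly continuous in $(\beta,v,u)$ off the diagonal. Hence it is jointly continuous everywhere.

**Step 2: the expansion.** Let $\eta=\|h\|_{C^1}$ be small. We have
$$R_{\beta,\gamma}(v)=E\Big[g_{\beta,v}(Z)\int_0^1\big(1\{X'\beta(u)\le X'\beta(v)\}-1\{X'\gamma(u)\le X'\beta(v)\}\big)du\Big].$$
For $|u-v|>\delta$, take the expectation first. By Lemma 1, these $u$ contribute $\int K_\beta(v,u)h(u)du+O(\eta\|h\|_1)$.

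For $|u-v|\le\delta$, fix $z$ with $g_{\beta,v}(z)\ne0$ and write
$$x'\gamma(u)-x'\beta(v)=x'(\gamma(u)-\gamma(v))+x'h(v).$$
By (M), the two indicators agree when $|u-v|>\Lambda|h(v)|$. So their difference integrates over $|u-v|\le\delta$ to $O(|h(v)|)$.

If $v\notin E_h$, the equation $x'\gamma(u)=x'\beta(v)$ has a root $u^*\in\mathcal U$ with $|u^*-v|\le\Lambda|h(v)|$. By the mean value theorem, that integral then equals
$$\operatorname{sign}(x'\dot\beta(v))\,(v-u^*)=\frac{x'h(v)}{|x'\dot\gamma(\bar u)|}$$
for some $\bar u$ between $v$ and $u^*$. Since $|\dot\gamma(\bar u)-\dot\beta(v)|\le\eta+\omega(\Lambda\eta)$, the contribution to $R_{\beta,\gamma}(v)$ is $J_\beta(v)h(v)+o(|h(v)|)$.

This proves the first expansion. The second is Taylor's formula, with remainder $O(\eta\|h\|_1)$.

**Step 3: injectivity.** Suppose that $h$ is bounded and $B_\beta h=0$. Lemma 2 gives $\int e^{\xi'\beta(u)}\xi'h(u)du=0$ for all $\xi$. Taking derivatives of all orders at $\xi=0$, we get
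$$\int_0^1\nabla q(\beta(u))'h(u)\,du=0 \tag{A.3}$$
for all polynomials $q$. By approximation, (A.3) holds for all $q\in C^1(\mathbb R^d)$.

Given a continuous $a:\mathcal U\to\mathbb R^d$, define $q$ on $\Gamma_\beta$ by $q(\beta(u))=\int_0^ua(s)'\dot\beta(s)ds$. By (2.1), uniformly as $|u-v|\to0$,
$$q(\beta(u))-q(\beta(v))-a(v)'(\beta(u)-\beta(v))=o(|\beta(u)-\beta(v)|).$$
Under this condition, Whitney's (1934) theorem extends $q$ to a $C^1$ function on $\mathbb R^d$ with $\nabla q(\beta(u))=a(u)$. Thus $\int a'h=0$ for every continuous $a$, and $h=0$ almost everywhere.

**Step 4: inversion.** By Step 1, $W_\beta=J_\beta^2+\mathcal T_\beta$, where $\mathcal T_\beta$ is an integral operator whose kernel is jointly continuous in $(\beta,v,u)$. By the Arzelà–Ascoli theorem, $\mathcal T_\beta$ is compact on $\ell^\infty(\mathcal U)$.

Suppose that $W_\beta h=0$. Then $h=-J_\beta^{-2}\mathcal T_\beta h$ is continuous, and $\|B_\beta h\|_2^2\le\langle W_\beta h,h\rangle=0$. Step 3 gives $h=0$. By the Fredholm alternative, $W_\beta$ is invertible. Since $W_\beta$ is norm continuous in $\beta$, its inverse is norm continuous and is bounded on $\mathcal B$.

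Finally,
$$W_\beta^{-1}=J_\beta^{-2}-W_\beta^{-1}\mathcal T_\beta J_\beta^{-2},\qquad\|\mathcal T_\beta f\|_\infty\le C\|f\|_1.$$
Hence $\|W_\beta^{-1}f\|_p\le C\|f\|_p$ for every $p$. The claims about $L_\beta$ follow. □

### A.3. Proof of Proposition 3

The upper bound is the contraction property, applied at each $x$. We prove the lower bound.

**Step 1.** We show that for all $\beta,\gamma\in\mathcal B$,
$$\rho_p(\beta,\gamma)\le C\big(\|R_{\beta,\gamma}\|_p+\|S_{\beta,\gamma}\|_\infty\big). \tag{A.4}$$
Suppose first that $\eta=\|h\|_{C^1}$ is small, where $h=\gamma-\beta$.

Let $p<\infty$ and $\Lambda\eta\le1/2$. If $v<\Lambda|h(v)|$, then $v<2\Lambda|h(0)|$ and $|h(v)|\le2|h(0)|$. On the other hand, $|h|\ge|h(0)|/2$ on $[0,|h(0)|/(2\eta)]\subset\mathcal U$. The same reasoning applies at the other endpoint. Hence $\|h1_{E_h}\|_p^p\le C\eta\|h\|_p^p$. Proposition 2 now gives
$$\|h\|_p\le C\big(\|R_{\beta,\gamma}\|_p+\|S_{\beta,\gamma}\|_\infty\big)+o(\|h\|_p),$$
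and the last term can be absorbed.

For $p=\infty$, use Proposition 2 and the uniform continuity of $J$ and $K$. As $\eta,\epsilon\to0$ with $\epsilon\ge\Lambda\|h\|_\infty$, they give
$$\sup_v|R_{\beta,\gamma}([v]_\epsilon)-A_\beta h(v)|\le o(\|h\|_\infty)+C\epsilon\|\dot h\|_\infty. \tag{A.5}$$
Take $\epsilon=\Lambda\|h\|_\infty$ and conclude in the same way.

Thus (A.4) holds whenever $\gamma$ or its reversal is within some fixed $\eta_0>0$ of $\beta$ in $C^1$. On all other pairs, $\|S_{\beta,\gamma}\|_\infty$ is bounded away from zero, by compactness and Section A.1. Since $\rho_p$ is bounded, (A.4) holds for those pairs too.

**Step 2.** Let $f(u,z)=|F_\beta^{-1}(u|x)-F_\gamma^{-1}(u|x)|$. The exponential is Lipschitz on bounded sets, so $\|S_{\beta,\gamma}\|_\infty\le C\|f\|_1$. Also $|R_{\beta,\gamma}|\le C\mathcal Mf$, where
$$\mathcal Mf(v)=\int_{\mathcal Z}\int_0^11\{|x'\dot\beta(v)|\ge m/2\}\,1\{|F_\beta^{-1}(u|x)-x'\beta(v)|\le f(u,z)\}\,du\,dz.$$
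It remains to prove $\|\mathcal Mf\|_p\le C\|f\|_p$ for every $f\ge0$.

For $p=1$, cover $\mathcal U$ by finitely many intervals of length $\delta$. By (M), for each $x$ and $y$, the set of $v$ with $|x'\dot\beta(v)|\ge m/2$ and $|x'\beta(v)-y|\le r$ has measure at most $Cr$. Fubini's theorem gives the bound.

For $p=\infty$, replace $f$ by the constant $r=\|f\|_\infty$. By equimeasurability, we may then replace $F_\beta^{-1}(u|x)$ by $x'\beta(u)$. The region $|u-v|\le\delta$ contributes at most $Cr$ by (M). The remaining region contributes at most $Cr$ by (A.1) and (2.1).

For $1<p<\infty$ we use Marcinkiewicz's argument. Let $C_0$ be a constant valid in both extreme cases. Then $\mathcal Mf\le C_0r+\mathcal M(f1\{f>r\})$, and so
$$\operatorname{Leb}\{\mathcal Mf>2C_0r\}\le r^{-1}\|f1\{f>r\}\|_1.$$
Multiply by $r^{p-1}$ and integrate over $r>0$. □

### A.4. Proof of Proposition 4

**Part 1.** The class $\mathcal H$ is a Vapnik–Chervonenkis (VC) class. Hence, uniformly in the sampling law $P$,
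$$\sup_{\mathcal H}|P_n-P|=O_p(n^{-1/2}),\qquad\sup_{\mathcal H}|\sqrt{P_n}-\sqrt P|=O_p(\sqrt{\log n/n}).$$
The first bound is in van der Vaart and Wellner (1996, Section 2.14). The second follows from the VC relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). These bound the suprema of $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ at that rate. Thus $D_n(P_n,P_\beta)=O_p(n^{-1/2})$.

For $H\in\mathcal H$, the set $H^b=\{(z,y):(z,x'b)\in H\}$ also lies in $\mathcal H$, and
$$P_{n,\gamma}(H)=\int_0^1P_n(H^{\gamma(u)})\,du,\qquad P_\gamma(H)=\int_0^1P_\beta(H^{\gamma(u)})\,du.$$
The triangle inequalities in $L^1(du)$ and $L^2(du)$ give $D_n(P_{n,\gamma},P_\gamma)\le D_n(P_n,P_\beta)$ for every $\gamma$. By the definition of $\tilde\beta$,
$$D_n(P_{\tilde\beta},P_\beta)\le4D_n(P_n,P_\beta)+1/n=O_p(n^{-1/2}). \tag{A.6}$$

Every smooth compactly supported function $g$ on $\mathbb R^j$ is a mixture of orthant indicators:
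$$g(z)=(-1)^j\int1\{z\le t\}\,\partial_1\cdots\partial_jg(t)\,dt. \tag{A.7}$$
Apply this to $g_{\beta,v}$. Apply it also to $w(z)e^{\theta_1'z+\theta_0y}$, after a smooth cutoff outside the bounded range of $y$. It follows that this function and the coordinates of $g_{\beta,v}(z)1\{y\le x'\beta(v)\}$ are signed mixtures of indicators from $\mathcal H$, with uniformly bounded total mass. Therefore
$$\|R_{\beta,\gamma}\|_\infty+\|S_{\beta,\gamma}\|_\infty\le C\sup_{\mathcal H}|P_\beta-P_\gamma|.$$
Combine this with (A.4) and (A.6).

**Part 2.** The centering terms in $\phi_{\gamma,v}$ and $\psi_{\gamma,\theta}$ are mixtures of the same kind, formed from the sets $H^{\gamma(u)}$. Such mixtures are pointwise limits of finite ones, by the uniform law of large numbers for the dual class of $\mathcal H$, which is also VC. Symmetric convex hulls of Donsker classes, and their bounded pointwise limits, are Donsker (van der Vaart and Wellner, 1996, Theorems 2.10.2 and 2.10.3). So the coordinates of all the $\phi_{\gamma,v}$ and $\psi_{\gamma,\theta}$ form a Donsker class.

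These functions are uniformly continuous in $(\gamma,v,\theta)$ as elements of $L^2(P_\beta)$. This follows from compactness and dominated convergence, because the boundaries of the indicators are null by (A.1).

Let $h=\beta-\tilde\beta$. Part 1 and the orientation rule give $\|h\|_\infty=O_p(n^{-1/2})$. By construction,
$$\epsilon_n\to0,\qquad\sqrt n\,\epsilon_n\to\infty,\qquad\sqrt n\,\epsilon_n\varpi(\epsilon_n)\to0.$$
Hence $\epsilon_n\ge\Lambda\|h\|_\infty$ with probability tending to one, $\|h\|_{C^1}=o_p(1)$, and $\epsilon_n\|\dot h\|_\infty=o_p(n^{-1/2})$. Apply (A.5) and Proposition 2 at the base point $\tilde\beta$, and use asymptotic equicontinuity. Uniformly in $v$ and $\theta$,
$$\hat R=A_{\tilde\beta}h+P_n\phi_{\beta,\cdot}+o_p(n^{-1/2}),\qquad\hat S=B_{\tilde\beta}h+P_n\psi_{\beta,\cdot}+o_p(n^{-1/2}).$$
Now apply $L_{\tilde\beta}$, which converges in probability to $L_\beta$ in norm. This gives
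$$\hat\beta-\beta=L_\beta(P_n\phi_{\beta,\cdot},P_n\psi_{\beta,\cdot})+o_p(n^{-1/2}).$$
The result follows from the Donsker property, since $L_\beta$ is bounded, linear, and preserves continuity. □

### A.5. Proof of Proposition 5 and Corollary 1

Define
$$\ell(b)=E\big[w(Z)\big(2\cdot1\{|X'b|\le1\}-1\{|X'b|\le2\}\big)\big].$$
We compare the masses of two thin slabs around the hyperplane $y=x'b$:
$$V_\gamma(b,r)=\frac1rP_\gamma\Big[w(z)\big(2\cdot1\{|y-x'b|\le r\}-1\{|y-x'b|\le2r\}\big)\Big]=\frac1r\int_0^1\ell\Big(\frac{\gamma(u)-b}r\Big)du.$$

Let $\kappa=\partial\Psi_{w\pi}/\partial b_0$. By (A.2), $\kappa(\tau)>0$ when $x'\tau$ takes both signs on $\mathcal X$. By compactness, there is $\kappa_0>0$ with $\kappa(\dot\beta(v))\ge\kappa_0$ for all $\beta\in\mathcal B$ and $v\in\mathcal V_\beta(\mu)$.

**Step 1: off the trace.** For $|b|\ge4$ and $j=1,2$, Lemma 1 gives
$$E[w(Z)1\{|X'b|\le j\}]=\int_{-j}^j\kappa(b+te_0)\,dt=2j\kappa(b)+O(|b|^{-2}).$$
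The leading terms cancel in $\ell$. Thus $|\ell(b)|\le C(1+|b|)^{-2}$ for all $b$.

Let $\Delta=\operatorname{dist}(b,\Gamma_\gamma)>0$ be attained at $\gamma(u_0)$. By (2.1), $|\gamma(u)-b|\ge\max\{\Delta,m|u-u_0|/2\}$. Integrating the bound on $\ell$, we obtain
$$|V_\gamma(b,r)|\le Cr/\operatorname{dist}(b,\Gamma_\gamma). \tag{A.8}$$

**Step 2: on the trace.** We claim that there is $r_0>0$ such that
$$V_\beta(\beta(v),r)\ge2\kappa_0\qquad\text{for all }\beta\in\mathcal B,\ v\in\mathcal V_\beta(\mu),\ r\le r_0. \tag{A.9}$$

Let $x'\tau$ take both signs on $\mathcal X$. Under the measure $w\pi\,dz$, the variable $x'\tau$ has the continuous density $t\mapsto\kappa(\tau-te_0)$. For $0\le a<\infty$, Fubini's theorem gives
$$I(a):=\int_0^a\ell(s\tau)\,ds=\int a\lambda(at)\,\kappa(\tau-te_0)\,dt,$$
where $\lambda(t)=2\min\{1,1/|t|\}-\min\{1,2/|t|\}$. The function $\lambda$ is nonnegative, vanishes outside $[-2,2]$, and has integral $4\log2$. Hence $I(a)\ge0$ and $I(\infty)=4(\log2)\,\kappa(\tau)$.

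Suppose that (A.9) fails along a sequence $(\beta_j,v_j,r_j)$ with $r_j\to0$. Pass to a subsequence on which
$$\dot\beta_j(v_j)\to\tau,\qquad v_j/r_j\to a_-,\qquad(1-v_j)/r_j\to a_+.$$
Then $x'\tau$ takes both signs, $\kappa(\tau)\ge\kappa_0$, and at least one of $a_\pm$ is infinite. Substitute $u=v_j+r_js$ in the integral defining $V$. The integrand tends to $\ell(s\tau)$, because $X'\tau$ has no atoms. It is bounded by $C(1+m|s|)^{-2}$. Since $\ell$ is even,
$$V_{\beta_j}(\beta_j(v_j),r_j)\to I(a_-)+I(a_+)\ge4(\log2)\,\kappa_0>2\kappa_0.$$
This contradiction proves (A.9).

**Step 3: comparison.** Let $\beta,\gamma\in\mathcal B$ satisfy $\sup_{\mathcal H}|\sqrt{P_\beta}-\sqrt{P_\gamma}|\le\zeta$. Take $b=\beta(v)$ with $v\in\mathcal V_\beta(\mu)$. By (A.1) and (2.1), for $r\le1/2$,
$$P_\beta\{|y-x'b|\le2r\}\le C\int_0^1\min\{1,r/|u-v|\}\,du\le Cr\log(1/r).$$
Expand $w$ by (A.7). Each resulting set $H$ lies in $\mathcal H$ and is contained in this slab. Also $|P_\beta(H)-P_\gamma(H)|\le2\zeta\sqrt{P_\beta(H)}+\zeta^2$. Therefore
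$$|V_\beta(b,r)-V_\gamma(b,r)|\le C\Big(\zeta\sqrt{\log(1/r)/r}+\zeta^2/r\Big).$$
Take $r=C_1\zeta^2\log(1/\zeta)$, with $C_1$ a large constant. For all small $\zeta$, the right side is at most $\kappa_0$ and $r\le r_0$. Then (A.9) gives $V_\gamma(b,r)\ge\kappa_0$, and (A.8) yields
$$\operatorname{dist}(\beta(v),\Gamma_\gamma)\le C\zeta^2\log(1/\zeta). \tag{A.10}$$

By (A.6), the pair $(\beta,\tilde\beta)$ satisfies the hypothesis of this step with $\zeta=C_2\sqrt{\log n/n}$. The probability of this event is arbitrarily close to one, uniformly in $\beta$, when $C_2$ is large. Apply (A.10) to the pair in both orders. This proves the first assertion of Proposition 5. For the second, compactness gives a single $\mu>0$ with $\mathcal V_\gamma(\mu)=\mathcal U$ for all $\gamma\in\mathcal B$.

**Step 4: the corollary.** Up to reversal, $\tilde\beta\to\beta$ in $C^1$ in probability. So, with probability tending to one, $b_{\tilde\beta}$ is $C$-Lipschitz on its domain, and this domain contains the values $y=x_0'\beta(v)$ in question. Let $b$ be a point of $\Gamma_{\tilde\beta}$ nearest to $\beta(v)$. Then
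$$|b_{\tilde\beta}(y)-\beta(v)|\le|b_{\tilde\beta}(y)-b_{\tilde\beta}(x_0'b)|+|b-\beta(v)|\le C|b-\beta(v)|.\qquad\square$$

### A.6. Proof of Proposition 6

In parts 1 and 2 we construct $\gamma$ with $dP_\gamma/dP_\beta=1+O(\epsilon)$ uniformly. The Kullback–Leibler divergence is then $O(\epsilon^2)$. By Pinsker's inequality, taking $\epsilon$ to be a small multiple of $n^{-1/2}$ gives an indistinguishable sequence. In both constructions $\gamma\to\beta$ in $C^k$ as $\epsilon\to0$.

**Part 1.** Take $\gamma(u)=\beta(u+\epsilon u(1-u))$. The density of $U+\epsilon U(1-U)$ is $1+O(\epsilon)$, which gives the bound on the likelihood ratio. By (2.1), $\|\gamma-\beta\|_1\ge m\epsilon/6$. The reversal of $\gamma$ stays bounded away from $\beta$.

**Part 2.** Choose an interval around $v$ on which $|x'\dot\beta|$ is bounded away from zero, uniformly in $x\in\mathcal X$. Take $\gamma=\beta+\epsilon\varphi e$. Here $\varphi$ is smooth, supported inside that interval, takes values in $[0,1]$, and equals one near $v$. The unit vector $e$ is orthogonal to $\dot\beta(v)$.

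For each $x$, the functions $x'\beta$ and $x'\gamma$ map the interval monotonically onto the same image. Their inverses differ by $O(\epsilon)$. Since $\beta$ is $C^2$, the densities that they induce have ratio $1+O(\epsilon)$. The rest of the conditional law is unchanged.

If $|u-v|\ge2\epsilon/m$, then $|\gamma(u)-\beta(v)|\ge\epsilon$. Otherwise $e'(\gamma(u)-\beta(v))=\epsilon+O(\epsilon^2)$. So $\operatorname{dist}(\beta(v),\Gamma_\gamma)\ge\epsilon/2$ for small $\epsilon$.

**Part 3.** Since $\tau$ is not parallel to $e_0$, the variable $T=X'\tau$ is bounded and has a bounded density. For $f:\mathcal U\to\mathbb R$, let $P^f$ be the law generated by $\beta+fe_0$. Under this law,
$$Y-X'b=TU+f(U).$$
With a small constant $c_1$ to be chosen, put
$$N=\lfloor n^{1/(5k)}\rfloor,\qquad a=N^{-3},\qquad\epsilon=c_1\frac{\log^2n}n,\qquad\vartheta=\frac\epsilon a,\qquad\nu_j=2^j\vartheta\quad(j\in\mathbb Z).$$
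Let $j_0$ be the least integer with $2^{j_0}\ge\log^3n$. The constants below do not depend on $c_1\le1$.

We first construct piecewise linear hypotheses, each consisting of a common background and one small tent. We then smooth them.

*Step 1: the background.* Divide $\mathcal U$ into $N$ equal cells with centers $u_1,\dots,u_N$. The function $f_0$ has the same form in each cell, and we describe it in the coordinate $s=u-u_i$.

Consider the blocks $[s_l,2s_l]$, where $s_l=4^lN^{-2}$, $l\ge0$ and $s_l\le1/(16N)$. There are at least $c\log n$ of them. Give each block a label $(t_0,j)$, with $t_0\in\{0,\pm\vartheta\}$ and $|j|\le j_0$, so that each label is used at least
$$n_j=\lceil c_2\,2^{-|j|/2}\log n\rceil$$
times. This is possible for a small $c_2>0$ that depends only on $k$, because $j_0=O(\log\log n)$.

On a block labeled $(t_0,j)$, let $f_0$ equal $(-t_0-2\nu_j)s_l$ at $s_l$ and $(-t_0+2\nu_j)2s_l$ at $2s_l$. Let $f_0=0$ for $s\le N^{-2}/2$ and for $s\ge1/(4N)$. Interpolate linearly between all these nodes. The slopes are bounded in modulus by $C2^{j_0}\vartheta$.

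Suppose that $|t-t_0|\le\nu_j$. On a block labeled $(t_0,j)$, the function $ts+f_0$ is linear with slope in $(0,9\nu_j]$. Its image contains $[-\nu_js_l,\nu_js_l]$. For large $n$, this interval contains
$$I_t=[-a(|t|+\vartheta),\ a(|t|+\vartheta)],$$
because $s_l/a\ge N$ and $|t|+\vartheta\le(1+2^{j_0+1})\nu_j$.

Condition on $Z$, with $T=t$. Apart from finitely many $t$, the variable $Y-X'b-tu_i$ has a density $p_t$ under $P^{f_0}$. Adding the contributions of the blocks, we obtain
$$p_t\ge\frac{n_j}{9\nu_j}\ \text{ on }I_t\qquad\text{if }\ \varrho:=\operatorname{dist}(t,\{0,\pm\vartheta\})\le\nu_j\ \text{ and }\ |j|\le j_0. \tag{A.11}$$

*Step 2: the alternatives.* Let $f_i(u)=f_0(u)+\vartheta(a-|u-u_i|)_+$ for $i=1,\dots,N$. The conditional laws of $Y-X'b-tu_i$ under $f_0$ and $f_i$ differ only through the contribution of $|s|\le a$. Denote the densities of these two contributions by $q_0$ and $q_1$.

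Both are supported in $I_t$ and have mass $2a$. They come from linear pieces with slopes $t$ and $t\pm\vartheta$, so both are at most $2/\varrho$. If $\varrho\ge\vartheta$, then $|t|\ge2\vartheta$. In that case both have support $[-a|t|,a|t|]$, and $|q_1-q_0|\le2\vartheta/t^2$ there. Thus in all cases
$$\int(q_1-q_0)^2\le C\,\frac a\varrho\,\min\{1,\vartheta^2/\varrho^2\}.$$

The event $\nu_{j-1}<\varrho\le\nu_j$ has probability at most $C\nu_j$. For $|j|\le j_0$, (A.11) bounds its contribution to the chi-square divergence $E\int(q_1-q_0)^2/p_T$ by
$$C\nu_j\,\frac{a\min\{1,4^{-j}\}}{n_j}=C\,\frac{\epsilon\,2^{-|j|}}{n_j}\le C\,\frac{\epsilon\,2^{-|j|/2}}{\log n}.$$
For $j>j_0$, use instead $p_t\ge q_0=1/|t|$ on the common support. The contribution is then at most $C\epsilon2^{-j}$.

Let $\bar P_i$ have the conditional law of $P^{f_i}$ when $\varrho>\nu_{-j_0-1}$, and that of $P^{f_0}$ otherwise. Summing the bounds above over $j\ge-j_0$ gives
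$$\mathrm{KL}(\bar P_i\,\|\,P^{f_0})\le\chi^2(\bar P_i\,\|\,P^{f_0})\le\frac{C\epsilon}{\log n}. \tag{A.12}$$
The modification is negligible, since
$$\mathrm{TV}(\bar P_i,P^{f_i})\le Ca\nu_{-j_0}\le C\epsilon/\log^3n=o(1/n). \tag{A.13}$$

*Step 3: smoothing.* Extend $f_i$ by zero. Let $\tilde f_i$ be its convolution with a fixed smooth even probability kernel, rescaled to $[-\sigma,\sigma]$, where $\sigma=N^{-5}$. Both functions have Lipschitz constant at most $\bar\vartheta=CN^3\log^5n/n$. Hence
$$\|\tilde f_i\|_{C^k}\le C\bar\vartheta\sigma^{1-k}\le CN^{-2}\log^5n\to0.$$
So $\gamma_i=\beta+\tilde f_ie_0$ belongs to $\mathcal B$ for large $n$.

The functions $f_i$ and $\tilde f_i$ differ only on at most $CN\log n$ disjoint intervals of length $2\sigma$, centered at the corners of $f_i$. Let $|t|\ge2\bar\vartheta$. Then $tu+f_i(u)$ and $tu+\tilde f_i(u)$ map each such interval monotonically onto the same image, and the induced densities have ratio $1+O(\bar\vartheta/|t|)$. For smaller $|t|$, bound the change by the total length of the intervals. Since $E\min\{1,\bar\vartheta/|T|\}\le C\bar\vartheta\log n$, we get
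$$\mathrm{TV}(P^{f_i},P_{\gamma_i})\le CN\sigma\bar\vartheta\log^2n\le\frac{C\log^7n}{nN}=o(1/n). \tag{A.14}$$

*Step 4: conclusion.* For $l\ne i$ we have $\tilde f_i(u_i)-\tilde f_l(u_i)\ge\vartheta(a-\sigma)\ge\epsilon/2$. The function $\tilde f_l$ is 1-Lipschitz, and $\tau$ and $e_0$ are linearly independent. It follows that $\operatorname{dist}(\gamma_i(u_i),\Gamma_{\gamma_l})\ge c_3\epsilon$ for some $c_3>0$. Any estimate with Hausdorff error below $c_3\epsilon/2$ therefore identifies the index $i$.

Choose $c_1$ so small that (A.12) gives $n\,\mathrm{KL}(\bar P_i\|P^{f_0})\le\frac14\log N$. Under the laws $\bar P_i^n$, the mutual information between a uniform index and the sample is then at most $\frac14\log N$. By Fano's inequality, every rule for identifying the index has average error probability at least $\frac34-\log2/\log N$. By (A.13) and (A.14), replacing $\bar P_i^n$ by $P_{\gamma_i}^n$ changes this probability by $o(1)$. □
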